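\documentclass[11pt]{amsart}

\usepackage{times}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\Real{\mathbb{R}}
\def\Comp{\mathbb{C}}
\def\SO{\mathrm{SO}}
\def\Id{\mathrm{Id}}
\def\fg{\mathfrak{g}}
\def\fh{\mathfrak{h}}
\def\fk{\mathfrak{k}}
\def\fp{\mathfrak{p}}
\def\ft{\mathfrak{t}}
\def\cB{\mathcal{B}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\title[The number of torques for a multidimensional rigid body]
{The Number of Torques Needed to Control a Damped Multidimensional Rigid Body}
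\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the least number of body-fixed torques, with unbounded controls, needed
to control an $n$-dimensional rigid body, $n\ge3$, for every positive definite
mass matrix and every linear damping. It is given by a Popov--Hautus rank
condition. That many generic torques steer both the attitude and the angular
velocity between any two states in any prescribed time. In particular, one torque
suffices for every dynamically asymmetric body, whatever the damping. One torque
also suffices for a generic left-invariant metric on a compact connected
semisimple group, while for special metrics the rank condition is not sufficient.
\end{abstract}

\maketitle

\section{Introduction}

A linear equation $\dot x=Ax$ in $\Real^N$ can be made controllable by $r$
suitably placed inputs exactly when
\[
\rank(A-\mu\,\Id)\ge N-r\quad\text{for all }\mu\in\Comp .
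\]
Baryshnikov and Sarychev \cite{BS} studied this \emph{design problem} for
switched systems and for mechanical systems on Lie groups. For the
multidimensional rigid body (MRB) they reserve some torques for steady rotations
and look for a cyclic vector of the algebra generated by the linearizations at
those rotations. This gives upper bounds for the number of torques, for example
three for a generic body in $\Real^4$.

Here we ask for the exact number, and for its dependence on the symmetries of the
body and on the damping. It turns out that the only obstruction is a linear one.

\subsection{Motivation: the controlled rigid body}

Let $G$ be a compact connected semisimple matrix group, $\fg$ its Lie algebra
with an invariant scalar product $(\cdot,\cdot)$, and $\cI$ a symmetric positive
definite \emph{inertia operator} on $\fg$. We consider the system
\begin{equation}\label{sys}
\dot q=qv,\qquad \dot v=Q(v)+Dv+\sum_{j=1}^r u_j(t)b_j,\qquad
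Q(v)=\cI^{-1}[\cI v,v],
\end{equation}
on $G\times\fg$. The \emph{damping} $D$ is an arbitrary linear operator on $\fg$.
The \emph{torques} $b_j\in\fg$ are constant, and their span is denoted by $\cB$.
The controls $u_j$ are piecewise constant, with no a priori bound. Since
$(\cI v,Q(v))=0$, solutions exist for all time.

The MRB is the case
\[
G=\SO(n),\quad n\ge3,\qquad \cI v=Cv+vC,\qquad
C=\mathrm{diag}(C_1,\dots,C_n),\quad C_i>0 .
\]
Then $\dot v=Q(v)=\cI^{-1}[C,v^2]$ is the Euler--Frahm equation. The body is
\emph{dynamically asymmetric} if the eigenvalues $C_i$ of the mass matrix $C$ are
distinct. We do not assume this.

We call \eqref{sys} \emph{strongly controllable} if, for every $T>0$, every point
of $G\times\fg$ can be steered to every point in time exactly $T$. The word
\emph{generic} means ``outside a proper real algebraic subset''.

\medskip
{\bf Question.} {\it Given $C$ and $D$, what is the least number of torques that
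control the angular velocity of the MRB? Are more torques needed to control the
attitude too, and in a prescribed time?}

\subsection{Algebraic reformulation}

Polarizing $Q$ gives a commutative, in general non-associative, product on $\fg$:
\[
v*w=\Lambda_vw=Q(v+w)-Q(v)-Q(w).
\]
The operator $\Lambda_v$ is the linearization of $Q$ at $v$. Unless Lie algebras
are mentioned, a \emph{subalgebra} is a subspace closed under $*$. Let $\fp$ be
the span of all products $v*w$. Let $\cJ(\cB)\subset\fp$ be the span of all
iterated products of two or more elements of $\cB$, and write $\cJ(b)$ for
$\cJ(\Real b)$. The subalgebra generated by $\cB$ is $\cB+\cJ(\cB)$.

The covectors annihilating $\fp$ are the linear first integrals of
$\dot v=Q(v)$. For $\mu\in\Comp$ put
\[
\cP_\mu=\{\lambda\in\fg^*\otimes\Comp\ |\ \lambda D=\mu\lambda,\
\lambda|_\fp=0\}.
\]
If $e_1,\dots,e_N$ is a basis of $\fg$, the inequalities $\dim\cP_\mu\le r$ take
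the Popov--Hautus form
\begin{equation}\label{PH}
\rank\left[\,D-\mu\,\Id\,|\,\Lambda_{e_1}|\cdots|\,\Lambda_{e_N}\right]\ge N-r
\quad\text{for all }\mu\in\Comp .
\end{equation}
Our main result, Theorem~\ref{main}, says that for the MRB and $r\ge1$ this
condition is necessary for control of the velocity, and sufficient for strong
controllability by generic torques.

\subsection{Prior work}

The undamped body in $\Real^3$ is classical. Its controllability follows from
recurrence and a computation of Lie brackets \cite{Bo,Cr}; see \cite{ABS} for
ensembles of such bodies driven by one input.

The closest results for general $n$ are those of Sarychev \cite{Sa}. They concern
the angular velocity of a dynamically asymmetric body, scalar damping
$D=-\nu\,\Id$, and free time. He shows that two special torques suffice. He also
announces that one generic torque suffices if $\nu=0$, and that in the damped case
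a generic steady torque together with one (for odd $n$) or two (for even $n$)
generic torques suffices. Theorem~\ref{main} lowers these numbers to one in the
damped case, and covers all symmetric bodies, all dampings, the attitude and
prescribed time. The idea of linearizing at a steady rotation, used in
Lemma~\ref{degen}, comes from \cite{Sa,BS}.

For scalar damping, Hu and \v{S}ver\'ak \cite{HS} proved that H\"ormander's
condition for the randomly forced version of \eqref{sys} holds if and only if
$\cB$ generates the algebra $(\fg,*)$. They point to non-scalar damping as a
source of further questions. With such damping, $\cB$ need not generate the
algebra for the system to be controllable (Example~\ref{top}).

Quadratic brackets are the known obstacle to small-time global controllability;
see \cite{BP}. With one torque $b$ we meet it at once: unless $Q(b)\in\Real b$,
fast oscillations produce the direction $Q(b)$ with one sign only. We get around
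this by Coron's return method and scaling for quadratic systems with a linear term
\cite{Co}. We apply them on a subalgebra, and cancel the effect on the transversal
directions by a time reversal. The remaining extensions are of the Lie saturation
type of Jurdjevic and Kupka \cite{Ju}.

\subsection{Plan of the paper}

Section~\ref{secmain} describes the algebra of the MRB and states the main
results. Section~\ref{secimp} derives explicit counts and treats generic metrics.
Section~\ref{secex} contains examples, including metrics for which \eqref{PH} is
not sufficient. The longer proofs are in the Appendix.

\section{Generators and torques for the rigid body}\label{secmain}

\subsection{The algebra of principal axes}

For the MRB,
\begin{equation}\label{prod}
(v*w)_{ij}=c_{ij}(vw+wv)_{ij},\qquad c_{ij}=\frac{C_i-C_j}{C_i+C_j}.
\end{equation}
The principal axes $S^{ij}=\mathbf{1}_{ij}-\mathbf{1}_{ji}$ therefore satisfy,
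for distinct $i,j,k,l$,
\begin{equation}\label{table}
S^{ij}*S^{jk}=c_{ik}S^{ik},\qquad S^{ij}*S^{ij}=S^{ij}*S^{kl}=0 .
\end{equation}
As $n\ge3$, we get $so(n)=\fk\oplus\fp$, where
\[
\fk=\Span\{S^{ij}\,|\,C_i=C_j\},\qquad \fp=\Span\{S^{ij}\,|\,C_i\ne C_j\}.
\]
Here $\fk$ is the Lie algebra of the symmetry group of $C$.

The next lemma holds for any $G$ and $\cI$. It lets us use the linearization at a
steady rotation without spending a torque on that rotation.

\begin{lem}\label{degen}
Let $e,z\in\fg$ and $Q(e)=0$. Suppose that the smallest $\Lambda_e$-invariant
subalgebra containing $\Lambda_ez$ is $\fp$. Then $\cJ(e+\varepsilon z)=\fp$ for
all but finitely many $\varepsilon\in\Real$, and $\cJ(b)=\fp$ for generic $b$.
\end{lem}

\begin{proof}
Put $b_\varepsilon=e+\varepsilon z$. Along some sequence of nonzero
$\varepsilon\to0$, the spaces $\cJ(b_\varepsilon)$ have constant dimension and
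converge in the Grassmannian to a subspace $\cK\subset\fp$. Each
$\cJ(b_\varepsilon)$ is a $\Lambda_{b_\varepsilon}$-invariant subalgebra
containing $\varepsilon^{-1}Q(b_\varepsilon)=\Lambda_ez+\varepsilon Q(z)$. Hence
$\cK$ is a $\Lambda_e$-invariant subalgebra containing $\Lambda_ez$. So
$\cK=\fp$, and $\cJ(b_\varepsilon)=\fp$ along the sequence. The space $\cJ(b)$ is
spanned by vectors depending polynomially on $b$, so a nonvanishing minor gives
both claims.
\end{proof}

Call the body \emph{exceptional} if $C$ has exactly two distinct eigenvalues, both
of odd multiplicity.

\begin{prop}\label{gen}
If the MRB is not exceptional, then $\cJ(b)=\fp$ for generic $b\in so(n)$.
\end{prop}

For exceptional bodies a generic $\cJ(b)$ is a hyperplane in $\fp$. With one
torque, the missing direction has to come from the interaction of the damping with
the quadratic term.

\subsection{Main result}

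A subspace is \emph{cyclic for $D$} if it lies in no proper $D$-invariant
subspace. We first give a test for a given set of torques.

\begin{thm}\label{crit}
Let $G$ be compact, connected and semisimple, with any inertia operator and any
damping. If $\cJ(\cB)=\fp$ and $\cB+\fp$ is cyclic for $D$, then \eqref{sys} is
strongly controllable.
\end{thm}

The following theorem answers the Question for all bodies, the exceptional ones
included.

\begin{thm}\label{main}
Consider the MRB with $n\ge3$, any positive definite $C$ and any linear damping
$D$. For $r\ge1$ the following are equivalent:
\begin{enumerate}
\item[i)] for some $b_1,\dots,b_r$, every angular velocity is reachable from
$v=0$;
\item[ii)] the rank condition \eqref{PH} holds;
\item[iii)] for generic $b_1,\dots,b_r$, the system \eqref{sys} is strongly
controllable on $\SO(n)\times so(n)$.
\end{enumerate}
Thus the least number of torques is
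\[
r(C,D)=\max\Big\{1,\ \max_{\mu\in\Comp}\dim\cP_\mu\Big\}.
\]
\end{thm}

Clearly iii) implies i). If $\dim\cP_\mu>r$, then for any $b_1,\dots,b_r$ some
nonzero $\lambda\in\cP_\mu$ annihilates $\cB$. Along every trajectory
$\frac{d}{dt}\lambda(v)=\mu\lambda(v)$, so a trajectory starting at $v=0$ stays in
the proper subspace $\lambda(v)=0$. Hence i) implies ii). The remaining
implication, Theorem~\ref{crit} and Proposition~\ref{gen} are proved in the
Appendix.

\section{Implications}\label{secimp}

The number $r(C,D)$ is easy to compute when the damping is diagonal.

\begin{cor}\label{diag}
Let $DS^{ij}=-\nu_{ij}S^{ij}$ for $i<j$. Then
\[
r(C,D)=\max\Big\{1,\ \max_{\nu\in\Real}
\#\{i<j\ |\ C_i=C_j,\ \nu_{ij}=\nu\}\Big\}.
\]
In particular, if the damping is scalar or absent and the eigenvalues of $C$ have
multiplicities $n_1,\dots,n_k$, then
\[
r(C,D)=\max\Big\{1,\ \sum_{s=1}^k\frac{n_s(n_s-1)}2\Big\}.
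\]
\end{cor}

\begin{proof}
The space $\cP_\mu$ is spanned by the coordinates $v_{ij}$ with $C_i=C_j$ and
$\nu_{ij}=-\mu$.
\end{proof}

\begin{cor}
\begin{enumerate}
\item One has $r(C,D)=1$ for all $D$ if and only if $C$ has at least $n-1$
distinct eigenvalues. In that case a generic torque, chosen independently of $D$,
gives strong controllability for all $D$.
\item If $D$ has a cyclic vector, then $r(C,D)=1$ for all $C$.
\end{enumerate}
\end{cor}

\begin{proof}
The condition in (1) means $\dim\fk\le1$, and is necessary by
Corollary~\ref{diag}. If it holds, the body is not exceptional, and a generic $b$
satisfies $\cJ(b)=\fp$ and $\Real b+\fp=so(n)$. Theorem~\ref{crit} then applies to
every $D$. In (2) all eigenspaces of $D$ are one-dimensional.
\end{proof}

The method is not confined to the Euler--Frahm equation.

\begin{prop}\label{generic}
Let $G$ be compact, connected and semisimple. For a generic pair $(\cI,b)$, the
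system \eqref{sys} with the single torque $b$ is strongly controllable for every
$D$.
\end{prop}

\begin{proof}
By Theorem~\ref{crit} it suffices to have $\cJ(b)=\fg$. The products depend
rationally on $(\cI,b)$, so one example is enough. In the variable $m=\cI v$ the
quadratic term is $[m,Am]$, where $A=\cI^{-1}$. Take a Cartan subalgebra $\ft$ and
let $A=\Id\oplus A'$ on $\ft\oplus\ft^\perp$. Every $e\in\ft$ is steady, and
\[
\Lambda_em=[e,(A'-\Id)m],\qquad m\in\ft^\perp .
\]
For $A'=2\,\Id$ and generic $e$, this operator on $\ft^\perp$ has simple nonzero
eigenvalues. The same holds for a nearby symmetric $A'$, which we choose with
simple spectrum. Let $z\in\ft^\perp$ be cyclic for $\Lambda_e|_{\ft^\perp}$.

A $\Lambda_e$-invariant subalgebra containing $\Lambda_ez$ contains $\ft^\perp$. A
vector $\xi$ orthogonal to it lies in $\ft$ and satisfies
\[
0=(\xi,[m,A'm])=([\xi,m],A'm),\qquad m\in\ft^\perp .
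\]
Thus $\mathrm{ad}\,\xi$ commutes with $A'$ on $\ft^\perp$. It preserves the
eigenlines of $A'$ and, being skew, vanishes on them. So $\xi$ is central, that
is, $\xi=0$. Lemma~\ref{degen} now applies with $\fp=\fg$.
\end{proof}

\section{Examples}\label{secex}

\begin{exmp}
Let $n=4$ and $C_1<C_2<C_3<C_4$. It is shown in \cite{BS} that the algebra
generated by $\Lambda_{S^{12}}$ and $\Lambda_{S^{34}}$ has no cyclic vector.
Nevertheless, for all but finitely many $\varepsilon$, the single torque
\[
b=S^{12}+2S^{34}+\varepsilon S^{13}
\]
gives strong controllability for every $D$. Indeed, put $e=S^{12}+2S^{34}$. By
Step~6 of the Appendix, $\Lambda_e$ is invertible on
$\Span\{S^{13},S^{14},S^{23},S^{24}\}$ and has $S^{13}$ as a cyclic vector there.
This subspace generates $so(4)$ by \eqref{table}, so Lemma~\ref{degen} and
Theorem~\ref{crit} apply.
\end{exmp}

\begin{exmp}\label{top}
The body $C=\mathrm{diag}(1,1,1,2)$ is exceptional. With diagonal damping it needs
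three, two or one torques, according as $\nu_{12},\nu_{13},\nu_{23}$ take one, two
or three distinct values. In the last case a generic torque controls the
$12$-dimensional system, although it generates only a $3$-dimensional subalgebra
(Step~8).
\end{exmp}

\begin{exmp}
Theorem~\ref{main} does not extend to all left-invariant metrics on $\SO(n)$. The
obstruction is the one found in \cite{BS} for cyclic vectors: a multiplicity that
is large compared with the dimension of an irreducible block.

Let $s\ge1$, $n=(s+1)^2$, and $\Real^n=H_0\oplus\dots\oplus H_s$, where $H_j$ is
the irreducible representation of $so(3)$ of dimension $2j+1$. Let
$\fh\subset so(n)$ be the image of $so(3)$. Take $D=0$ and $\cI^{-1}=\Id+A_0$,
where the symmetric operator $A_0$ vanishes on $\fh^\perp$ and has three distinct
positive eigenvalues on $\fh$. The momentum $m=\cI v$ obeys
\[
\dot m=[m,A_0m]+\sum_j u_j\,\cI b_j .
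\]
If $\xi$ is orthogonal to all $[m,A_0m]$, then $\mathrm{ad}\,\xi$ commutes with
$A_0$ and hence vanishes on $\fh$. By Schur's lemma $\xi$ is a scalar on each
$H_j$, so $\xi=0$. Thus $\fp=so(n)$, and \eqref{PH} holds with $r=1$.

The module $so(n)=\bigwedge^2\Real^n$ contains $2s$ copies of $H_1$: one in each
$\bigwedge^2H_j$ with $j\ge1$, and one in each $H_{j-1}\otimes H_j$. Let $F$ be
the sum of the $2s-1$ copies in $\fh^\perp$. The associative algebra generated by
$\mathrm{ad}\,\fh$ on $F$ has dimension $9$. So the projections of the $\cI b_j$
to $F$ lie in an $\fh$-invariant subspace of dimension at most $9r$. Since
$A_0m\in\fh$, the $F$-component of a trajectory starting at rest stays in that
subspace. Hence at least $(2s-1)/3$ torques are needed, a number unbounded in $n$.
\end{exmp}

\section{APPENDIX}

{\it Proof of Theorem~\ref{crit}.} In Steps 1--5, $G$ and $\cI$ are general. The
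hypotheses of the theorem are not used before Step~5.

\smallskip
{\bf 1.} We use three classical facts about an analytic control-affine system on a
connected manifold, with piecewise constant controls \cite{AS,Ju}. Let $\Delta(x)$
be the value at $x$ of the Lie algebra generated by the drift and the control
fields. The system is \emph{bracket generating} if $\Delta(x)$ is the whole
tangent space at every $x$.
\begin{enumerate}
\item[(F1)] (Hermann--Nagano.) The orbits of the system are immersed submanifolds,
and $\Delta(x)$ is the tangent space to the orbit through $x$.
\item[(F2)] (Krener.) If the system is bracket generating, then for each initial
point there is a control of arbitrarily short duration whose endpoint has
surjective differential with respect to the (positive) lengths of its pieces.
\item[(F3)] (Lobry, Bonnard \cite{Bo}.) If the system is bracket generating and
the Poisson stable points of the drift are dense, then any point can be steered to
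any other in some time.
\end{enumerate}

\smallskip
{\bf 2.} Let $f(q,v)=(qv,Q(v)+Dv)$ be the drift of \eqref{sys}. Call a smooth
vector field \emph{tangent} if it takes values in $\Delta$. By (F1), tangent
fields restrict to the orbits. So they form a Lie algebra, which is preserved by
the flows of its complete elements.

For $t\ge0$ write $x\to_ty$ if, for every $\varepsilon>0$, the point $y$ is in the
closure of the set reachable from $x$ in time at most $t+\varepsilon$. By
continuous dependence on initial data, $x\to_ty\to_sz$ implies $x\to_{t+s}z$. For
fixed $x$, the relation is closed in $(t,y)$.

For $a,d\in\fg$ and a linear operator $A$ on $\fg$, let $\langle a,A,d\rangle$ be
the vector field $(qa,Av+d)$. These fields form the Lie algebra of the
transformation group $G\times\mathrm{Aff}(\fg)$, with
\begin{equation}\label{br}
[\langle a,A,d\rangle,\langle a',A',d'\rangle]
=\langle[a,a'],\,A'A-AA',\,A'd-Ad'\rangle .
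\end{equation}
The transformations $F$ in this group such that $x\to_0F^{\pm1}x$ for all $x$ form
a closed subgroup. Therefore
\[
\cL=\{\ell=\langle a,A,d\rangle\ |\ \ell\text{ is tangent, and }
x\to_0e^{t\ell}x\text{ for all }x\text{ and all }t\in\Real\}
\]
is a Lie algebra. Put $\cT=\{d\,|\,\langle0,0,d\rangle\in\cL\}$. Large controls on
short intervals show that $\cB\subset\cT$.

\smallskip
{\bf 3.} The algebra $\cL$ obeys the following extension rules.

\begin{lem}\label{rules}
\begin{enumerate}
\item[a)] If $A\fg\subset\cT$, then $\langle0,A,0\rangle\in\cL$.
\item[b)] If $w\in\cT$ and $Q(w)\in\cT$, then
$\langle w,\Lambda_w,Dw\rangle\in\cL$.
\item[c)] If $\fp\subset\cT$ and $\langle a,0,d\rangle\in\cL$, then
$\langle d,0,Dd\rangle\in\cL$.
\end{enumerate}
\end{lem}

\begin{proof}
Rule a) holds because $Av$ and $e^{tA}v-v$ lie in $\cT$.

Let $h=f+(0,\sigma(v))$, with $\sigma:\fg\to\cT$ smooth, be a complete field. It
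is tangent. Also $x\to_te^{th}x$ for $t\ge0$: alternate $k$ times the free motion
for time $t/k$ with the translation by $(t/k)\sigma(v)\in\cT$, and let
$k\to\infty$. If $F_s$ is the flow of an element of $\cL$, then for $s>0$ the
field $h_s=s^{-1}F_s^*h$ is tangent, and
\[
x\to_{t/s}F_{-s}\,e^{(t/s)h}F_sx=e^{th_s}x .
\]
Here $h$ may depend on $s$. If $h_s$ converges locally uniformly to a field
$\ell=\langle\cdot,\cdot,\cdot\rangle$ along a sequence $s\to\infty$, it follows
that $\ell$ is tangent and $x\to_0e^{t\ell}x$ for $t\ge0$.

For b) take $F_s(q,v)=(q,v+sw)$ and $\sigma=-s^2Q(w)$. Then
$h_s=\langle w,\Lambda_w,Dw\rangle+s^{-1}f$.

For c) take $F_s(q,v)=(qe^{sa},v+sd)$ and $\sigma=-Q$. Then
\[
h_s=\big(qe^{sa}(d+s^{-1}v)e^{-sa},\ Dd+s^{-1}Dv\big).
\]
As $G$ is compact, $e^{sa}\to1$ along a sequence $s\to\infty$, and along it
$h_s\to\langle d,0,Dd\rangle$.

Negative $t$ are obtained by changing the sign of $w$, respectively of $(a,d)$.
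\end{proof}

{\bf 4.} The next lemma does not require any torque to be steady.

\begin{lem}\label{return}
Let $W=\cB+\cJ(\cB)$. If $\tr(\Lambda_w|_W)=0$ for all $w\in W$, then
$W\subset\cT$.
\end{lem}

\begin{proof}
The identity $[(0,w'),[(0,w),f]]=(0,w*w')$ shows that the fields $(0,w)$ with
$w\in W$ are tangent. In the same way the auxiliary system
\[
V'=Q(V)+u,\qquad V\in W,\quad u\in\cB,
\]
is bracket generating. Its drift preserves the energy $(\cI V,V)$ and, by the
trace condition, the Lebesgue measure on $W$. By Poincar\'e recurrence, (F3)
applies. Start at $0$ with a control given by (F2), and then return to $0$. We get
a control with values $u^1,\dots,u^k\in\cB$ on intervals of lengths
$\tau^0=(\tau^0_1,\dots,\tau^0_k)$.

Now consider, on the whole of $\fg$, the equation
\begin{equation}\label{scaled}
V'=Q(V)+\delta DV+u .
\end{equation}
Let $\Phi(V,\tau,\delta)$ be its endpoint for the initial value $V$ and the values
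$u^1,\dots,u^k$ on intervals of lengths $\tau$. At $(0,\tau^0,0)$ we have
$\Phi=0$, and $\partial_\tau\Phi$ maps $\Real^k$ onto $W$. At the same point put
$U=\partial_V\Phi$ and $\gamma=\partial_\delta\Phi$. The operator $U$ is
invertible and preserves $W$.

Let $\Psi(V,\delta)$ be the endpoint when the pieces of lengths $\tau^0$ are run
in reverse order. Since $Q$ is even, the substitution $V(s)\mapsto-V(-s)$ reverses
the control in \eqref{scaled} and changes the sign of $\delta$. Hence
\[
\Psi\big(-\Phi(V,\tau^0,-\delta),\delta\big)=-V .
\]
At $(0,0)$ this gives $\Psi=0$, $\partial_V\Psi=U^{-1}$ and
$\partial_\delta\Psi=-U^{-1}\gamma$. Given $w\in W$, choose $\theta$ with
$\partial_\tau\Phi\,\theta=Uw$. Then for every $v\in\fg$
\[
\Psi\big(\Phi(\delta v,\tau^0+\delta\theta,\delta),\delta\big)
=\delta(v+w)+O(\delta^2).
\]
Solve $q'=qV$ along this concatenated trajectory. For $\delta=0$, the second half
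of the path $q$ retraces the first. So in general $q$ returns to its initial value
up to $O(\delta)$.

For $\delta>0$, the curve $\big(q(t/\delta),\delta^{-1}V(t/\delta)\big)$ solves
\eqref{sys} with the control $\delta^{-2}u(t/\delta)$. It goes from $(q,v)$ to
within $O(\delta)$ of $(q,v+w)$ in time $O(\delta)$. Thus $(q,v)\to_0(q,v+w)$.
\end{proof}

{\bf 5.} Once $\fp\subset\cT$, only a linear condition remains.

\begin{lem}\label{finish}
If $\fp\subset\cT$ and $\cB+\fp$ is cyclic for $D$, then \eqref{sys} is strongly
controllable.
\end{lem}

\begin{proof}
The subspace $\{w\,|\,\langle w,0,Dw\rangle\in\cL\}$ contains $\cB+\fp$ by rules
a) and b), and is $D$-invariant by rule c). So it equals $\fg$. By \eqref{br} and
$[\fg,\fg]=\fg$, all fields $\langle a,0,0\rangle$ lie in $\cL$. Subtracting, we
get $D\fg\subset\cT$. Hence $\cT\supset\cB+\fp+D\fg=\fg$.

It follows that the system is bracket generating and that $x\to_0y$ for all $x,y$.
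By (F2) for the time-reversed system, the points that can be steered to $y$ in
time at most $T/4$ form a set with nonempty interior. So any $x$ can be steered
exactly to any $y$ in time at most $T/2$. To use time exactly $T$, go from $x$ to
the equilibrium $(1,0)$, wait there, and then go to $y$.
\end{proof}

Suppose now that $\cJ(\cB)=\fp$. Then $W$ contains the range of every $\Lambda_w$,
so
\[
\tr(\Lambda_w|_W)=\tr\Lambda_w
=\tr\big(\cI^{-1}\mathrm{ad}(\cI w)\big)
-\tr\big(\cI^{-1}(\mathrm{ad}\,w)\,\cI\big)=0,
\]
because $\cI$ is symmetric and the operators $\mathrm{ad}$ are skew.
Lemmas~\ref{return} and~\ref{finish} prove Theorem~\ref{crit}. \hfill$\square$

\medskip
{\it Proof of Proposition~\ref{gen}.}

\smallskip
{\bf 6.} If $C$ is scalar, then $\fp=0$; assume it is not. For each eigenvalue of
$C$, split the corresponding indices into \emph{pure pairs}, leaving one index out
if the multiplicity is odd. List the indices left out by increasing $C_i$, and
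split the list into consecutive \emph{mixed pairs}. If $n$ is odd, a singleton
remains. We call the pairs and the singleton \emph{cells}.

Divide the eigenvalues into \emph{classes}: the two eigenvalues of a mixed pair
form one class, and every other eigenvalue is a class by itself. Each cell belongs
to one class. Since the body is not exceptional, there are at least two classes.

Put $e=\sum_\alpha\omega_\alpha S^{ii'}$, summed over all pairs
$\alpha=\{i,i'\}$. The matrix $e^2$ is diagonal, so $Q(e)=0$. For an unordered
couple of cells $\alpha,\beta$ of different classes, consider the \emph{block}
\[
V_{\alpha\beta}=\Span\{S^{ij}\,|\,i\in\alpha,\ j\in\beta\}\subset\fp .
\]
Identify it with the matrices $X=(x_{ij})_{i\in\alpha,j\in\beta}$. By
\eqref{prod}, it is $\Lambda_e$-invariant and
\begin{equation}\label{block}
(\Lambda_eX)_{ij}=c_{ij}(\omega_\alpha\Theta X+\omega_\beta X\Theta)_{ij},
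\qquad\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\end{equation}
where the term of a singleton is omitted. All $c_{ij}$ here are nonzero. So
$\Lambda_e$ is invertible on every block if the $\omega_\alpha^2$ are distinct and
nonzero.

If $\omega_\alpha\to\infty$ with the other parameters fixed, all eigenvalues of
$\Lambda_e$ on $V_{\alpha\beta}$ tend to infinity. For two different blocks there
is a pair $\alpha$ involved in exactly one of them. Therefore the resultant of
their characteristic polynomials is not identically zero in $\omega$. Fix $\omega$
with distinct nonzero $\omega_\alpha^2$ such that the blocks have pairwise
disjoint spectra.

Choose one principal axis $S^{ij}$ in each block. Their sum is $\Lambda_ez$ for
some $z$. Let $\cK$ be the smallest $\Lambda_e$-invariant subalgebra containing
it. As the spectra are disjoint, $\cK$ contains each chosen $S^{ij}$. We claim
that it contains each block. Write $\alpha=\{i,i'\}$ and $\beta=\{j\}$ or
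$\{j,j'\}$.

If $\beta$ is the singleton, $\Lambda_eS^{ij}$ is a nonzero multiple of $S^{i'j}$.

If the two pairs are both pure or both mixed, then $c_{ij'}$ and $c_{i'j}$ have
the same sign. By \eqref{block},
\[
\Lambda_e^2S^{ij}=\pm\,\omega_\alpha\omega_\beta\,c_{i'j'}(c_{ij'}+c_{i'j})
S^{i'j'}\pmod{\Real S^{ij}},
\]
so $S^{i'j'}\in\cK$. The invertible operator $\Lambda_e$ maps
$\Span\{S^{ij},S^{i'j'}\}$ onto $\Span\{S^{ij'},S^{i'j}\}$. Thus $S^{ij}$ is a
cyclic vector of the block.

If $\alpha$ is pure and $\beta$ is mixed, then $c_{ii'}=0\ne c_{jj'}$. We have
\[
\Lambda_eS^{ij}=\pm\,\omega_\alpha c_{i'j}S^{i'j}\pm\omega_\beta c_{ij'}S^{ij'},
\]
so $S^{ij}*\Lambda_eS^{ij}$ is a nonzero multiple of $S^{jj'}$. By \eqref{table}
and the last display, $\cK$ contains in turn $S^{jj'}$, $S^{ij'}$, $S^{i'j}$ and
$S^{i'j'}$.

So $S^{ij}\in\cK$ whenever $C_i,C_j$ are in different classes. If $C_i\ne C_j$ are
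in the same class, take $C_k$ in another class and use
$S^{ik}*S^{kj}=c_{ij}S^{ij}$. Hence $\cK=\fp$, and Lemma~\ref{degen} applies.
\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{main}.} Assume \eqref{PH}; we prove iii).

\smallskip
{\bf 7.} Only finitely many $\cP_\mu$ are nonzero, and each has dimension at most
$r$. Real points are Zariski dense among complex ones, so for generic real
$b_1,\dots,b_r$ no nonzero element of any $\cP_\mu$ annihilates $\cB$. Then
$\cB+\fp$ is cyclic for $D$: the complex annihilator of a proper invariant
subspace containing it would contain an eigencovector of $D$.

For a non-exceptional body, Proposition~\ref{gen} and Theorem~\ref{crit} finish
the proof. For an exceptional body, by Lemma~\ref{finish}, it remains to show that
$\fp\subset\cT$ for generic torques.

\smallskip
{\bf 8.} Let the two multiplicities be $n_1\ge n_2$, both odd. Then $n_1\ge3$.
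Write
\[
v=\begin{pmatrix}\xi&X\\-X^t&\eta\end{pmatrix},\qquad
v_\fk=(\xi,\eta)\in so(n_1)\oplus so(n_2),\qquad v_\fp=X .
\]
By \eqref{prod}, with a constant $c\ne0$,
\begin{equation}\label{two}
v*w=\rho(v_\fk)w_\fp+\rho(w_\fk)v_\fp,\qquad
\rho(\xi,\eta)X=c\,(\xi X+X\eta).
\end{equation}
The operators $\rho(\kappa)$, $\kappa\in\fk$, are skew on $\fp$. The map $\rho$ is
injective, since $\rho(\xi,\eta)=0$ forces the skew matrices $\xi,\eta$ to be
scalar.

The eigenvalues of $c^{-1}\rho(\xi,\eta)$ are the sums of an eigenvalue of $\xi$
and one of $\eta$. Call $\kappa=(\xi,\eta)$ \emph{regular} if they are simple;
this is the generic case. Then
\[
\ker\xi=\Real x,\qquad\ker\eta=\Real y,\qquad
\ker\rho(\kappa)=\Real Z,\quad Z=xy^t .
\]
We take for the coordinates of $x$ and $y$ the signed principal Pfaffians of $\xi$
and $\eta$ (with $y=1$ if $n_2=1$), so that $Z$ is polynomial in $\kappa$.
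Conjugating $\kappa$ by $\SO(n_1)\times\SO(n_2)$ shows that all lines $\Real x$,
$\Real y$ occur. In particular, the vectors $Z$ span $\fp$. The range of
$\rho(\kappa)$ is the hyperplane $\fp_\kappa=\fp\cap Z^\perp$.

Call $b=\kappa+X$ \emph{regular} if $\kappa$ is regular and $X\in\fp$ is cyclic
for $\rho(\kappa)$. This is again generic, and it implies $(X,Z)\ne0$. We have
$\Lambda_b^kb=2\rho(\kappa)^kX$ for $k\ge1$. Together with \eqref{two} this gives
$\cJ(b)=\fp_\kappa$.

If $r\ge2$, generic $b_1,b_2$ give different hyperplanes. Then $\cJ(\cB)=\fp$, and
Theorem~\ref{crit} applies.

\smallskip
{\bf 9.} Let $r=1$, let $b=\kappa+X$ be regular, and put $W=\Real b+\fp_\kappa$.
For $w\in W$, the operator $\Lambda_w$ maps $W$ into $\fp_\kappa$ and is skew on
$\fp_\kappa$. So $\tr(\Lambda_w|_W)=0$, and $W\subset\cT$ by Lemma~\ref{return}.
We need $Z\in\cT$.

Put $\varphi v=(Dv)_\fk$ and define a skew form on $\fg$ by
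\[
\beta_\kappa(w,w')=\big(\rho(\varphi w)w'_\fp-\rho(\varphi w')w_\fp,\ Z\big).
\]
We claim that $Z\in\cT$ if $\beta_\kappa$ does not vanish on $W\times W$.

For $w\in W$ apply rule b), and remove the $\fp_\kappa$-component of $\Lambda_w$
by rule a). Since $w_\fk\in\Real\kappa$, we obtain
\[
\ell_w=\langle w,A_w,Dw\rangle\in\cL,\qquad
A_wv=\big(\rho(v_\fk)w_\fp,Z\big)\,Z/|Z|^2 .
\]
All $A_w$ vanish on $Z$. So \eqref{br} gives
\begin{equation}\label{heis}
[\ell_w,\ell_{w'}]=\big\langle[w,w'],\ 0,\ \beta_\kappa(w,w')Z/|Z|^2\big\rangle .
\end{equation}
Moreover, an iterated bracket of three or more fields $\ell_w$ equals
$\langle a,0,0\rangle$, where $a$ is the same bracket of the matrices $w$.

Next, $W$ generates $so(n)$ as a Lie algebra. To see this, choose orthonormal
bases of the two eigenspaces of $C$ containing $x/|x|$ and $y/|y|$. Then
$\fp_\kappa$ is spanned by the $S^{ij}$ along the edges of a complete bipartite
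graph, with the edge $xy$ removed. The edges of a connected graph on $n$ vertices
generate the Lie algebra $so(n)$, which settles the case $n_2\ge3$. If $n_2=1$,
then $\fp_\kappa$ generates the stabilizer $so(n-1)$ of $x$, which contains
$\kappa$. Since $(X,Z)\ne0$, the element $b$ then supplies the missing edge.

As $[\fg,\fg]=\fg$, the brackets of three or more elements of $W$ span $\fg$. So
$\langle a,0,0\rangle\in\cL$ for all $a$, and the claim follows from \eqref{heis}.

\smallskip
{\bf 10.} The functions $\beta_\kappa(\Lambda_b^jb,\Lambda_b^kb)$, $j,k\ge0$, are
polynomials in $b$. If one of them is nonzero, Step~9 applies to generic $b$ and
the proof is complete. Suppose that they all vanish, so that $\beta_\kappa=0$ on
$W\times W$ for every regular $b$. We show that this contradicts \eqref{PH}.

Fix a regular $\kappa$. The vectors $X$ cyclic for $\rho(\kappa)$ are dense in
$\fp$, so $\beta_\kappa$ vanishes on $(\Real\kappa+\fp)\times\fp_\kappa$. Also
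$\beta_\kappa(\kappa,Z)=(\rho(\varphi\kappa)Z,Z)=0$. Being skew, $\beta_\kappa$
vanishes identically on $\Real\kappa+\fp$.

First take both arguments in $\fp$. Since the vectors $Z$ span $\fp$, we get
\[
\rho(\varphi Y)Y'=\rho(\varphi Y')Y,\qquad Y,Y'\in\fp .
\]
The trilinear form $(\rho(\varphi Y)Y',Y'')$ is thus symmetric in its first two
arguments and skew in its last two. Such a form is zero. As $\rho$ is injective,
$\varphi|_\fp=0$.

Now take the arguments $\kappa$ and $Y\in\fp$. We get
$(\rho(\varphi\kappa)Y,Z)=0$ for all $Y$, that is, $\rho(\varphi\kappa)Z=0$. Let
$\varphi_1$ be the $so(n_1)$-component of $\varphi$. Applying the matrix
$\rho(\varphi\kappa)Z$ to $y$ gives $(\varphi_1\kappa)x=0$. For fixed $x\ne0$, the
regular elements form a nonempty Zariski open subset of the linear space
$\{(\xi,\eta)\,|\,\xi x=0\}$. Therefore, for all $\xi$, $\eta$ and $x$,
\[
\xi x=0\quad\Longrightarrow\quad\varphi_1(\xi,\eta)\,x=0 .
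\]
Taking $\xi=0$ gives $\varphi_1(0,\eta)=0$. Taking $\xi=S^{ij}$ gives
$\varphi_1S^{ij}=\mu_{ij}S^{ij}$, with $\mu_{ij}=\mu_{ji}$. The matrix
$S^{ij}+S^{ik}$ annihilates the difference of the $j$th and $k$th basis vectors,
whence $\mu_{ij}=\mu_{ik}$. So all $\mu_{ij}$ are equal to one number $\mu$.

We have shown that $(Dv)_{ij}=\mu v_{ij}$ for all $v\in so(n)$ and $i<j\le n_1$.
These coordinates vanish on $\fp$, so
\[
\dim\cP_\mu\ge n_1(n_1-1)/2\ge3 .
\]
This contradicts \eqref{PH} with $r=1$. \hfill$\square$

\end{document}
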